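# SIX OUTPUTS WITHOUT A CERTIFICATE: A DIRECT PROOF OF THE UNIQUE-BAYES COUNTEREXAMPLE FOR THE STRUCTURED SVM ON MODULAR METRICS

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Let $k^*$ be the least size of a finite modular metric space on which, at some fully supported distribution with a single Bayes output, the structured-SVM risk has a minimiser whose highest scores all miss that output. Korea Superintelligence Labs proved $k^*\le 6$ with an example on $K_{3,3}$, certifying optimality through weak duality and an explicit self-coupling. We prove the same theorem, for the same example, with neither. It suffices to compare the highest score in each part of the graph with the second highest. The same comparison gives their examples of every size $k\ge 6$.

A separate elementary argument rules out all modular metrics on at most five points. It replaces their computer search, which covered finitely many five-point metrics, and gives $k^*=6$ unconditionally.

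## 1. INTRODUCTION

1.1. **The surrogate and its decoder.** Fix a metric $L$ on a finite set $\mathcal Y$ of outputs. The structured-SVM loss of a score vector $v\in\mathbb R^{\mathcal Y}$ at the output $y$ is

$$S_M(v,y)=\max_{y'\in\mathcal Y}\{L(y,y')+v_{y'}-v_y\}. \tag{1}$$

We call $y'$ in (1) a *competitor* of $y$. A distribution $q$ on $\mathcal Y$ has surrogate and target risks

$$R_q(v)=\sum_y q_y\,S_M(v,y),\qquad \ell_q(x)=\sum_y q_y\,L(x,y).$$

Write $V^*(q)$ for the set of minimisers of $R_q$, $H_M(q)$ for its minimum, and $\mathcal B(q)$ for the set of minimisers of $\ell_q$, the *Bayes outputs*. Fisher consistency of the argmax decoder means that $\arg\max v\subseteq\mathcal B(q)$ for all $q$ and all $v\in V^*(q)$.

Let $I(x,y)=\{z: L(x,z)+L(z,y)=L(x,y)\}$. A *common geodesic point* of $x,y,z$ is an element of $I(x,y)\cap I(y,z)\cap I(x,z)$. The metric is *modular* if every triple has such a point, and *median* if every triple has exactly one. Nowak-Vila, Rudi and Bach [3] showed that consistency requires modularity. Fei and Luo [2] showed that modularity is not enough.

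1.2. **The quantity in question.** Fei and Luo asked how small a counterexample of the following kind can be. The terminology is that of [1].

**Definition 1.1.** A *witness* is a triple $(L,q,v)$ in which $L$ is a modular metric, $q$ is fully supported and has exactly one Bayes output, $v\in V^*(q)$, and the Bayes output is not in $\arg\max v$. The least $|\mathcal Y|$ admitting a witness is denoted $k^*$.

The results of [2] give $5\le k^*\le 8$. The main theorem of [1], its Theorem 4.1, gives $k^*\le 6$.

1.3. **Results.** Theorem 3.1 is the main theorem of [1], with all of its assertions. Its whole proof is contained in §§2–3.

The substantial assertion is that a given score vector beats every other. The proof in [1] introduces self-couplings, proves weak duality, supplies a matrix with ten nonzero entries, and checks its marginals and value. Each further example needs another matrix, and the infinite family needs a construction of fractional perfect matchings.

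Here all of this is replaced by one inequality, (3), obtained by substituting two competitors into (1). A coupling must serve all score vectors at once, whereas we choose the competitors after seeing the scores, so there is nothing to construct. The only numerical input is $\ell_q$, which must be computed anyway to identify the Bayes output. The remaining witnesses that [1] introduces follow from the same inequality (Theorem 4.1).

Section 5 is independent of this proof. It shows that no witness has five or fewer outputs, so $k^*=6$. In [1] that equality is conditional: the five-point search there covers only graph metrics and integer metrics with distances at most 4.

1.4. **What is not claimed.** The examples are not new. They belong to [1], and our contribution to the upper bound is the proof. We also do not claim that every minimiser is decoded wrongly at these distributions, since a witness concerns one minimiser.

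1.5. **Related work.** The closest work is [1] and [2]. The metric $K_{m,n}$, its modularity, and the two-level score vector with constant loss 2 appear in [2, Theorem 5.1], where optimality at the uniform distribution is certified by a coupling along cycles.

The idea behind Lemma 2.1 comes from multiclass classification. For the Crammer–Singer loss, equal scores are optimal when no class has a majority; see Zhang [4] and Liu [5]. On each part of $K_{m,n}$ the metric is twice the 0–1 loss, so that argument can be run part by part. We give it in full.

Section 5 also borrows ideas. The comparison vector $-L(o,\cdot)$ is from [3]. The aim of forcing $S_M(v,o)=0$ is from [2], where Hall-type inequalities like our Lemma 5.3 are used to build couplings for trees and rectangles. Lemma 5.2(ii) is the familiar majority rule for medians; compare [6]. None of our proofs relies on a cited result.

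## 2. PRELIMINARIES, AND THE RUNNER-UP BOUND

Let $m,n\ge 2$, and let $L$ be the shortest-path metric of $K_{m,n}$ with parts $A=\{a_1,\dots,a_m\}$ and $B=\{b_1,\dots,b_n\}$. Distinct outputs are at distance 2 within a part and 1 across.

This metric is modular. If a triple repeats an output, that output is a common geodesic point. For three distinct outputs in one part, any output of the other part will do. Otherwise take the member of the triple that is alone in its part.

For $x$ in the part $P$,

$$\ell_q(x)=2\big(q(P)-q_x\big)+\big(1-q(P)\big)=1+q(P)-2q_x. \tag{2}$$

Thus $\ell_q(x)\ge1$ says that $x$ holds at most half the mass of its part.

**Lemma 2.1** (runner-up bound). *On $K_{m,n}$ with $m,n\ge2$, suppose $\ell_q(x)\ge 1$ for all $x$. Let $v$ be constant on each part, with the two values differing by 1. Then $S_M(v,y)=2$ for all $y$, and $v\in V^*(q)$.*

*Proof.* In $S_M(v,y)$, another output of the same part contributes 2, an output of the opposite part contributes $1\pm1$, and $y$ contributes 0. So $S_M(v,y)=2$ and $R_q(v)=2$.

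Now take any $u\in\mathbb R^{\mathcal Y}$ and a part $P$. Let $x$ have the highest $u$-score in $P$, and let $g\ge0$ be its lead over the runner-up in $P$. The runner-up as competitor gives $S_M(u,x)\ge 2-g$, while $x$ as competitor gives $S_M(u,y)\ge 2+g$ for every other $y\in P$. Hence, by (2),

$$\sum_{y\in P}q_y\,S_M(u,y)\ \ge\ 2q(P)+g\,\big(q(P)-2q_x\big)\ \ge\ 2q(P). \tag{3}$$

Adding over the two parts gives $R_q(u)\ge 2$. □

## 3. SIX OUTPUTS

**Theorem 3.1** ($k^*\le6$; [1, Theorem 4.1]). *On $K_{3,3}$, in the order $a_1,a_2,a_3,b_1,b_2,b_3$, put*

$$q=\tfrac1{12}(1,1,2,2,3,3),\qquad v=(-1,-1,-1,0,0,0).$$

*The metric is modular and not median. The distribution $q$ is fully supported, with $\ell_q=(\frac76,\frac76,1,\frac43,\frac76,\frac76)$ and $\mathcal B(q)=\{a_3\}$. The vector $v$ has $S_M(v,\cdot)\equiv2$ and minimises $R_q$, so $H_M(q)=2$, and $\arg\max v=\{b_1,b_2,b_3\}$. Thus $(L,q,v)$ is a witness and $k^*\le 6$.*

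*Proof.* Modularity was checked in §2. Each $b_j$ is a common geodesic point of $a_1,a_2,a_3$, so $L$ is not median. Formula (2), with $q(A)=\frac13$ and $q(B)=\frac23$, gives the stated $\ell_q$. Its minimum is 1, attained only at $a_3$. So Lemma 2.1 applies, and $v$ is a minimiser whose argmax $B$ misses $a_3$. □

## 4. WITNESSES OF EVERY LARGER SIZE

**Theorem 4.1** ([1, Theorem 5.2]). *On $K_{m,n}$ with $3\le m\le n$, put $D=m+n+1$. Give $a_1$ mass $2/D$ and every other output mass $1/D$, and let $v$ be 0 on $A$ and 1 on $B$. Then $(L,q,v)$ is a witness with Bayes output $a_1$. In particular every size $k\ge6$ admits a witness.*

*Proof.* By (2), $D(\ell_q-1)$ equals $m-3$ at $a_1$, $m-1$ elsewhere on $A$, and $n-2$ on $B$. The first value is nonnegative and smaller than the other two. So $\mathcal B(q)=\{a_1\}$, Lemma 2.1 applies, and $\arg\max v=B$. For size $k$ take $m=3$ and $n=k-3$. □

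The case $m=n=3$, with the parts exchanged, is Theorem 4.2 of [1]. The case $m=3$, $n=4$ is its Theorem 5.1.

## 5. FIVE POINTS: ALL MODULAR METRICS AT ONCE

**Theorem 5.1.** *Let $L$ be a modular metric on at most five outputs. Suppose $q$ has a single Bayes output $o$, and $q_o>0$. Then $\arg\max v=\{o\}$ for every $v\in V^*(q)$.*

These hypotheses stand throughout the section. Write $|x|=L(o,x)$, and write $x\preceq z$ when $|z|=|x|+L(x,z)$. By the triangle inequality this is a partial order with least element $o$. Call the minimal elements of $\mathcal Y\setminus\{o\}$ *atoms*.

Let $T(x)$ be the set of atoms $y\preceq x$. It is empty only for $x=o$. For an atom $y$ we have $T(y)=\{y\}$, and we put $W_y=\{x: y\preceq x\}$.

**Lemma 5.2.** (i) *If $T(x)\cap T(z)=\emptyset$, then $L(x,z)=|x|+|z|$.*

(ii) *Every atom $y$ has $q(W_y)<\frac12$.*

*Proof.* (i) A common geodesic point $w$ of $o,x,z$ satisfies $w\preceq x$ and $w\preceq z$. So $T(w)=\emptyset$, which gives $o=w\in I(x,z)$.

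(ii) We have $L(y,x)=|x|-|y|$ for $x\in W_y$, and by (i), $L(y,x)=|x|+|y|$ otherwise. Therefore $0<\ell_q(y)-\ell_q(o)=|y|\,(1-2q(W_y))$. □

**Lemma 5.3.** *Let $N\subseteq\mathcal Y$ be nonempty, with $T(x)\cap T(z)\ne\emptyset$ for all $x,z\in N$, equal or not. Put*

$$N'=\{x\in\mathcal Y: T(x)\cap T(z)=\emptyset\text{ for some }z\in N\}.$$

*Then $q(N)<q(N')$.*

*Proof.* Choose $z\in N$ with the fewest atoms in $T(z)$. There is at least one. If there are two or more, then $N$ contains neither $o$ nor an atom. Since $|\mathcal Y|\le5$, there are at most three.

*One atom, $y$.* Then $N\subseteq W_y$ and $N'\supseteq\mathcal Y\setminus W_y$. Apply Lemma 5.2(ii).

*Two atoms, $y$ and $y'$.* If $N$ has a second member $x$, then $\mathcal Y=\{o,y,y',z,x\}$ has no further atoms, so $T(x)=\{y,y'\}$. In any case $N\subseteq W_y\cap W_{y'}$ and $N'\supseteq\mathcal Y\setminus(W_y\cup W_{y'})$. Hence

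$$q(N')-q(N)\ \ge\ 1-q(W_y)-q(W_{y'})\ >\ 0.$$

*Three atoms, $y_1,y_2,y_3$.* Now $\mathcal Y=\{o,y_1,y_2,y_3,z\}$, $N=\{z\}$ and $N'=\{o\}$. For $i\ne j$, let $w$ be a common geodesic point of $y_i,y_j,z$. Equality must hold throughout

$$|z|=|y_i|+L(y_i,w)+L(w,z)\ \ge\ |w|+L(w,z)\ \ge\ |z|,$$

so $y_i\preceq w$. Likewise $y_j\preceq w$, which forces $w=z$. By Lemma 5.2(i),

$$|y_i|+|y_j|=L(y_i,y_j)=(|z|-|y_i|)+(|z|-|y_j|).$$

As this holds for all three pairs, each $|y_i|$ equals $|z|/2$. So each $y_i$ is equidistant from $o$ and $z$, and $0<\ell_q(z)-\ell_q(o)=|z|\,(q_o-q_z)$. □

*Proof of Theorem 5.1.* Let $v\in V^*(q)$ and put $e(x)=S_M(v,x)-2|x|$. By the triangle inequality, the vector $u_z=-|z|$ has $S_M(u,x)\le 2|x|$ for all $x$. Since $R_q(v)\le R_q(u)$,

$$\sum_x q_x\,e(x)\le 0. \tag{4}$$

Taking $x$ and $z$ as each other's competitors gives $S_M(v,x)+S_M(v,z)\ge 2L(x,z)$. With Lemma 5.2(i), this yields

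$$e(x)+e(z)\ge0\qquad\text{whenever }T(x)\cap T(z)=\emptyset. \tag{5}$$

Suppose $e(o)>0$. For $t>0$ let $N_t=\{x:e(x)<-t\}$ and $P_t=\{x:e(x)>t\}$. If $N_t$ is nonempty, then by (5) it satisfies the hypothesis of Lemma 5.3 and $N_t'\subseteq P_t$, so $q(P_t)>q(N_t)$. If $N_t$ is empty, then $q(P_t)\ge q(N_t)$, and the inequality is strict for $t<e(o)$ because $q_o>0$. Consequently

$$\sum_x q_x\,e(x)=\int_0^\infty\big(q(P_t)-q(N_t)\big)\,dt>0,$$

contradicting (4). Thus $S_M(v,o)=e(o)\le0$. By (1), $v_z\le v_o-|z|<v_o$ for every $z\ne o$. □

**Corollary 5.4.** *A witness on $k$ outputs exists if and only if $k\ge6$. In particular $k^*=6$.*

*Proof.* Combine Theorems 4.1 and 5.1. □

The assumption $q_o>0$ cannot be removed from Theorem 5.1, as the four-output star of [2, Corollary 3.2] shows.

## 6. WHAT REMAINS

We have not determined the least size of a witness whose metric is median, a question raised in [1, §7.2]. Theorem 5.1 makes the lower bound 6 for that problem unconditional. The Hamming cube of [2, Theorem 5.3] gives the upper bound 8.

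## 7. VERIFICATION

No step above uses a computer, and these proofs, unlike the six-output proof in [1], have not been formalised. They also hold under the rational convention of [1]: the witnesses are rational, and the comparison vector in §5 is rational whenever $L$ is.
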